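# Only Five Anonymous Queries Are Stable: A Classification of Privacy Pipelines with Geometric and Laplace Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy pipeline perturbs each respondent's value and then post-processes the results. It is *stable* if raising ε never harms any Bayesian analyst. Alvim et al. discovered that natural pipelines can be unstable, and sought the conditions that separate the two cases. We determine those conditions for the truncated geometric mechanism on three or more values, and for the Laplace mechanism.

Under geometric perturbation, either a pipeline is stable or its outputs at every two distinct rational values of ε are incomparable. Exactly five anonymous queries are stable, for any number N ≥ 3 of respondents, and each non-constant one reveals the histogram of distances from the middle of the range. Without anonymity, the stable post-processors are symmetry quotients up to a population size that we locate within a factor of four. Under Laplace perturbation they are exactly the quotients by closed groups of ℓ₁-isometries.

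## 1 Introduction

A curator who lowers the privacy parameter ε expects to lose utility, and one who raises it expects to gain. Alvim, Fernandes, McIver, Morgan and Nunes [1] named this expectation *stability*, and showed that post-processing can destroy it.

They proved that random response followed by counting is stable. For geometric perturbation they obtained a puzzling collection of cases. On the values {0,1,2}, counting zeros and summing are unstable, but counting the values in {0,2} preserves refinement. They also reported instability for noisy ArgMax, and observed it on real data. Their stated goal was to characterise the stable scenarios, and they asked whether another encoding could repair an unstable pipeline.

We show that, for geometric perturbation, stability is a very rigid property. Our main contributions are:

- **One comparison decides stability** (Sec. 4). If a post-processor preserves refinement for a single pair of rational privacy levels, it does so for every pair. Otherwise, at any two distinct rational levels, some analyst strictly prefers the more private pipeline.
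- **Five anonymous queries are stable** (Sec. 5). We list them for every range and population size. The list explains the counting and summing examples of [1].
- **Stability forces symmetry, up to a threshold** (Sec. 6). On values {0,…,n}, with at most ⌈n/2⌉ respondents, every stable post-processor just discards, permutes and reflects responses. With 4⌈n/2⌉ respondents this is false.
- **Changing the perturber can repair sums, but not ArgMax** (Sec. 7). We treat all invertible private families on the same alphabet that become exact as ε → ∞. We also classify all stable post-processors for the Laplace mechanism.

The main step is algebraic. Since e is transcendental, one refinement between rational levels yields a whole curve of refinement witnesses. We show that this curve generates the largest Lie algebra compatible with the mirror symmetry of the mechanism. A stable post-processor must therefore tolerate a very large supply of other perturbers, and these expose its structure.

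## 2 Technical background

### 2.1 Channels and refinement

A *channel* is a row-stochastic matrix. Matrices act on functions, written as column vectors. Applying a channel $C$ independently to $N$ respondents gives the Kronecker power $C^{\otimes N}$.

**Definition 1 (Refinement).** We write $M\sqsubseteq M'$ if $M'=MY$ for some channel $Y$, called a *witness*.

By the Blackwell or Coriaceous theorem [2,3], $M\sqsubseteq M'$ holds exactly when, for every prior and loss function, the optimal expected loss under $M$ is at most that under $M'$. So if refinement fails, some Bayesian analyst strictly prefers $M'$.

### 2.2 The truncated geometric mechanism

Let $\mathcal X=\{0,\dots,n\}$, with **$n\ge2$ throughout**. (For $n=1$ the mechanism is random response.) We call $0$ and $n$ *endpoints* and the other letters *interior*. Put
$$h=\lfloor n/2\rfloor,\qquad m=\lceil n/2\rceil .$$

The truncated geometric mechanism [4], with $\alpha=e^{-\varepsilon}$, is
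$$(G_\alpha)_{a,b}=\begin{cases}\dfrac{1}{1+\alpha}\,\alpha^{|a-b|}& b\text{ an endpoint},\\[2mm] \dfrac{1-\alpha}{1+\alpha}\,\alpha^{|a-b|}& b\text{ interior}.\end{cases}$$
It is ε-differentially private when consecutive values are adjacent.

Let $(Du)(a)=\sum_{b\in\mathcal X,\,|b-a|=1}(u(b)-u(a))$. Let $\Theta_\alpha$ be diagonal, with entries $\alpha/(1-\alpha)$ at endpoints and $\alpha/(1-\alpha)^2$ in the interior. Direct multiplication gives
$$G_\alpha^{-1}=I-\Theta_\alpha D. \tag{1}$$
Hence, with $R=\Theta_\alpha\Theta_\beta^{-1}$,
$$G_\alpha^{-1}G_\beta=R+(I-R)G_\beta . \tag{2}$$
For $\alpha<\beta$ this is a channel, which recovers the known refinement $G_\alpha\sqsubseteq G_\beta$ [5,6].

The *mirror image* of a letter is $\bar a=n-a$. A matrix $W$ is *mirrored* if $W_{\bar a,\bar b}=W_{a,b}$; the matrices above all are. A function $u$ on $\mathcal X$ is *even* if $u(\bar a)=u(a)$, and *odd* if $u(\bar a)=-u(a)$. These functions form spaces $V_+$ and $V_-$, of dimensions $h+1$ and $m$. The mirrored matrices are exactly those preserving both spaces.

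## 3 Pipelines, and guaranteed stability

As in [1], a *post-processor* is a deterministic map $P$ on the words $x\in\mathcal X^N$, also regarded as a 0/1 channel. Write $x\sim y$ when $P(x)=P(y)$. We identify post-processors with the same classes.

Let $\mathcal A$ be the algebra of functions that are constant on the classes. It is the column space of $P$. Conversely, every algebra of functions on $\mathcal X^N$ containing the constants arises in this way.

We say that $P$ *ignores* respondent $i$ if it does not depend on $x_i$. It is *anonymous* if it is invariant under permuting the respondents.

**Definition 2 (Stability).** $P$ is *stable* for a family $(C_\varepsilon)$ if
$$C_\varepsilon^{\otimes N}P\sqsubseteq C_{\varepsilon'}^{\otimes N}P\qquad\text{whenever }\varepsilon>\varepsilon'>0 .$$
Until Sec. 7, the family is the geometric one.

Say that a square matrix $W$ on $\mathcal X$ *respects* $P$ if $W^{\otimes N}\mathcal A\subseteq\mathcal A$. This is a system of polynomial equations, with integer coefficients, in the entries of $W$. The following lemma restates the witness criterion of [1], which is a form of lumpability [7].

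**Lemma 3 (Witness criterion).** Let $C$ and $C'=CW$ be channels.

1. If $W$ is a channel that respects $P$, then $C^{\otimes N}P\sqsubseteq C'^{\otimes N}P$.
2. If $C$ is invertible and $C^{\otimes N}P\sqsubseteq C'^{\otimes N}P$, then $W$ respects $P$.

*Proof.* In the first case the rows of the channel $W^{\otimes N}P$ are constant on classes, so it equals $PY$ for a channel $Y$. This $Y$ is a witness. In the second case, cancelling $C^{\otimes N}$ from the refinement equation gives $W^{\otimes N}P=PY$. ∎

We shall often use the following consequence of the definition.

> **Transfer.** Suppose a channel $W$ respects $P$, that $x\sim y$, and that $W^{\otimes N}$ can take $x$ to $x'$. Then it can take $y$ to some $y'\sim x'$.

A *signed permutation* permutes the respondents and mirrors the values in some fixed set of positions.

**Definition 4 (Signed shuffle).** A *signed shuffle* discards a fixed set of respondents, and releases the orbit of the remaining word under a fixed group of signed permutations.

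If $W$ is mirrored, its Kronecker powers commute with signed permutations. So every mirrored channel respects every signed shuffle. By (2) and Lemma 3, **signed shuffles are stable**.

## 4 One comparison decides stability

**Theorem 5 (Dichotomy).** For any $N\ge1$ and any post-processor $P$, the following are equivalent.

- (a) $P$ is stable.
- (b) The refinement in Definition 2 holds for one pair of rational levels $\varepsilon>\varepsilon'>0$.
- (c) Every mirrored matrix with row sums 1 respects $P$.

If these fail, then at any two distinct rational levels neither pipeline refines the other.

We need one lemma. Write $E_{ij}$ for the matrix units.

**Lemma 6 (Tridiagonal generation).** Let $J$ be a real $d\times d$ tridiagonal matrix whose entries next to the diagonal are positive. The Lie algebra generated by $J$ and $[J,E_{11}]$ contains $\mathfrak{sl}_d$.

*Proof.* Assume $d\ge2$. Conjugating by a positive diagonal matrix, we may take $J=J^{\mathsf T}$. Then $[J,E_{11}]$ is a non-zero multiple of $A=E_{12}-E_{21}$.

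The operator $(\operatorname{ad}A)^2$ is diagonalisable, and its $(-4)$-eigenspace is spanned by $E_{12}+E_{21}$ and $E_{11}-E_{22}$. The component $S$ of $J$ in this eigenspace is non-zero, because $J_{12}>0$. It belongs to the Lie algebra, because the eigenprojection is a polynomial in $\operatorname{ad}A$. The matrices $A$, $S$ and $[A,S]$ span the upper-left copy of $\mathfrak{sl}_2$.

Suppose we have the upper-left $\mathfrak{sl}_k$, with $2\le k<d$. Modulo $\mathfrak{sl}_k$,
$$[E_{1k},J]\equiv J_{k,k+1}E_{1,k+1},\qquad [J,E_{k1}]\equiv J_{k+1,k}E_{k+1,1}.$$
Together with $\mathfrak{sl}_k$, these generate $\mathfrak{sl}_{k+1}$. ∎

*Proof of Theorem 5.* Equation (2) and Lemma 3 give (c) ⇒ (a), and (a) ⇒ (b) is immediate.

Assume (b). The invertible mirrored matrices with row sums 1 that respect $P$ form a closed matrix group. Its Lie algebra $\mathfrak g$ is contained in
$$\mathfrak s=\{\text{mirrored matrices with row sums }0\}.$$
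We show that $\mathfrak g=\mathfrak s$.

*Step 1: a curve of witnesses.* Write $\varepsilon=k/c$ and $\varepsilon'=l/c$, with positive integers $k,l,c$ and $k>l$. Put
$$W(q)=G_{q^k}^{-1}G_{q^l}.$$
Its entries are rational functions of $q$ with rational coefficients. By Lemma 3, $W(q)$ respects $P$ at $q=e^{-1/c}$. That number is transcendental, so the equations expressing this hold identically. Thus $W(q)$ respects $P$ for all $0\le q<1$.

*Step 2: the end $q=0$.* Let $B$ be $D$ with its interior rows set to zero. Then
$$\Theta_\alpha D=\alpha D+\alpha^2(2D-B)+O(\alpha^3).$$
By (1), $\log G_\alpha=\alpha D+\alpha^2F+O(\alpha^3)$, where $F=2D-B+\tfrac12D^2$. Since $k>l\ge1$,
$$\log W(q)=(q^l-q^k)D+q^{2l}F+O(q^{2l+1}).$$
For small $q$ this lies in $\mathfrak g$. Taking limits gives first $D\in\mathfrak g$ and then $F\in\mathfrak g$. Hence also $[D,B]=-[D,F]\in\mathfrak g$.

*Step 3: the end $q=1$.* Put $\rho=l/k$. As $q\to1$ in (2), $R$ tends to $\operatorname{diag}(\rho,\rho^2,\dots,\rho^2,\rho)$, and each row of $G_\beta$ tends to the uniform distribution on the endpoints. The limit of $W(q)$ is therefore
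$$\Pi_0+\rho\,\Pi_1+\rho^2\,\Pi_2 , \tag{3}$$
where $\Pi_0,\Pi_1,\Pi_2$ are the projections of the decomposition
$$\mathbb R^{\mathcal X}=\mathbb R\mathbf 1\;\oplus\;\mathbb R(e_0-e_n)\;\oplus\;\operatorname{span}(e_1,\dots,e_{n-1}).$$
The limit respects $P$, and so do its powers. Thus (3) respects $P$ for infinitely many values of $\rho$, and hence for all. Differentiating at $\rho=1$ gives
$$Q:=\Pi_1+2\Pi_2\in\mathfrak g .$$

*Step 4: working modulo constants.* The action on $V_+/\mathbb R\mathbf 1$ and on $V_-$ gives a surjection
$$\mathfrak s\longrightarrow\mathfrak{gl}_h\oplus\mathfrak{gl}_m ,$$
with kernel $\mathfrak t=\operatorname{Hom}(V_+/\mathbb R\mathbf 1,\mathbb R\mathbf 1)$. Let $\bar{\mathfrak g}$ be the image of $\mathfrak g$.

Use the differences $d_j=u(j)-u(j-1)$, with $d_0=d_{n+1}=0$. Even functions satisfy $d_{n+1-j}=-d_j$, and odd functions satisfy $d_{n+1-j}=d_j$. So $d_1,\dots,d_h$ and $d_1,\dots,d_m$ are coordinates on the two spaces.

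The operator $D$ replaces $d_j$ by $d_{j-1}-2d_j+d_{j+1}$. On each space it is therefore tridiagonal, with positive entries next to the diagonal. On each space $B$ acts as $-E_{11}$. By Lemma 6, the derived algebra
$$\mathfrak d=[\bar{\mathfrak g},\bar{\mathfrak g}]\subseteq\mathfrak{sl}_h\oplus\mathfrak{sl}_m$$
projects onto both summands.

If $m\ge2$, then $Q$ is scalar on the first space and not on the second. So some commutator with $Q$ is a non-zero element of $\mathfrak d\cap(0\oplus\mathfrak{sl}_m)$. This intersection is an ideal of the simple algebra $\mathfrak{sl}_m$, so it is all of it. Hence $\mathfrak d=\mathfrak{sl}_h\oplus\mathfrak{sl}_m$. For $m=1$ this equality is trivial.

The traces of $Q$ on the two spaces are $(2h,\,2m-1)$. Those of $D$ are $(-2h-1,\,-2m+1)$ for even $n$, and $(-2h,\,-2m)$ for odd $n$. In both cases the two pairs are linearly independent. Thus $\bar{\mathfrak g}=\mathfrak{gl}_h\oplus\mathfrak{gl}_m$.

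*Step 5: the kernel.* The component of $D$ in the $(-2)$-eigenspace of $\operatorname{ad}Q$ is $\Pi_0D\Pi_2$. It lies in $\mathfrak g$, and it lies in $\mathfrak t$ because its range consists of constants. It is non-zero, since it sends $e_1$ to the positive constant $\tfrac12\big((De_1)(0)+(De_1)(n)\big)$. As $\mathfrak t$ is irreducible under $\mathfrak{gl}_h$, Step 4 gives $\mathfrak t\subseteq\mathfrak g$. So $\mathfrak g=\mathfrak s$.

Now $\exp\mathfrak s$ contains a neighbourhood of $I$ in the affine space $I+\mathfrak s$. Respecting $P$ is a polynomial condition, so it holds on all of $I+\mathfrak s$. This is (c).

For the last assertion, suppose refinement holds in the reverse direction at a rational pair. By Lemma 3, the inverse of the witness (2) respects $P$. Since $\mathcal A$ is finite-dimensional, so does the witness itself. Then (b) holds. ∎

## 5 Stability and instability of aggregate queries

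### 5.1 What a stable pipeline must reveal

The *folded histogram* of a word records how many of its entries lie in each set $\{a,\bar a\}$. Equivalently, it is the histogram of the distances $|x_i-n/2|$.

**Theorem 7 (Forced disclosure).** The output of a stable post-processor determines the folded histogram of the respondents it does not ignore.

*Proof.* Deleting ignored respondents preserves condition (c), so assume there are none. Let $\operatorname{end}(x)$ count the endpoint entries of $x$, and put
$$\mu(x)=\min_{y\sim x}\operatorname{end}(y).$$
Then $\mu\in\mathcal A$. An *inward move* replaces one endpoint entry by any interior letter. We claim that, if $x'$ arises from $x$ by an inward move, then
$$\mu(x')\le\mu(x),\quad\text{with strict inequality if }x'\not\sim x. \tag{4}$$

Consider the mirrored channel that fixes interior letters and, with probability ½, replaces an endpoint by a uniform interior letter. Choose $y\sim x$ attaining $\mu(x)$. Transfer gives some $y'\sim x'$ obtained from $y$ by inward moves. At least one move is needed if $x'\not\sim x$. This proves (4).

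Let $U$ be the matrix with all entries $1/(n+1)$. Let $\lambda(u)$ be the mean of $u$ over the endpoints minus its mean over the interior. For an even function $\psi$, define $Xu=\lambda(u)\psi$. The matrix $U+tX$ is mirrored, with row sums 1, so $(U+tX)^{\otimes N}\mu\in\mathcal A$ for all $t$. The coefficient of $t$ gives
$$\sum_i c_i\,\psi(x_i)\in\mathcal A , \tag{5}$$
where $c_i$ is the average of $\mu(x)-\mu(x')$ over all inward moves in position $i$.

Inward moves and their reverses connect all letters. Since $i$ is not ignored, some inward move in position $i$ changes the class. By (4), $c_i>0$.

Take $\psi$ to be the indicator of the endpoints. Then (5) shows that *every* inward move changes the class, and therefore lowers $\mu$ by at least 1. We can make $\operatorname{end}(x)$ successive inward moves from $x$, so $\mu(x)\ge\operatorname{end}(x)$. Thus $\mu=\operatorname{end}$, and every $c_i$ equals 1. Taking $\psi$ in (5) to be the indicator of $\{a,\bar a\}$ completes the proof. ∎

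### 5.2 The five anonymous queries

**Theorem 8 (Classification).** An anonymous post-processor is stable if and only if it is one of the following:

1. a constant;
2. the folded histogram;
3. the folded histogram together with $\prod_i\operatorname{sgn}(2x_i-n)$;
4. the unordered pair consisting of the histogram and its mirror image;
5. the histogram.

For $N\ge3$ these five are distinct.

*Proof.* Each is a signed shuffle, and so is stable. Items 2–5 use all permutations, together with mirrorings of, respectively: any set of positions; any set of even size; all positions or none; and no positions.

Conversely, let $P$ be stable, anonymous and non-constant. It ignores nobody. The Kronecker power of a mirrored diagonal matrix multiplies by a function of the folded histogram, so by Theorem 7 such a matrix respects $P$. A mirrored matrix with non-zero row sums is a mirrored diagonal matrix times one with row sums 1. By (c) and continuity, *every* mirrored matrix respects $P$. In particular, $\mathcal A$ is invariant under $GL(V_+)\times GL(V_-)$.

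For $S\subseteq[N]$, let $V_S$ consist of the functions that are odd in the positions of $S$ and even in the others. The permutation-invariant functions decompose as $\bigoplus_{k=0}^N M_k$, where
$$M_k=\Big(\bigoplus_{|S|=k}V_S\Big)^{S_N}\cong\operatorname{Sym}^{N-k}V_+\otimes\operatorname{Sym}^kV_- .$$
Symmetric powers are absolutely irreducible under the general linear group [8], so each $M_k$ is irreducible. They are pairwise non-isomorphic, since the scalar $t$ on $V_-$ acts on $M_k$ as $t^k$. Hence $\mathcal A=\bigoplus_{k\in T}M_k$ for some set $T$ containing 0.

Put $\sigma_S(x)=\prod_{i\in S}\operatorname{sgn}(2x_i-n)$ and $f_k=\sum_{|S|=k}\sigma_S\in M_k$. For $k,l\in T$, the product $f_kf_l$ lies in $\mathcal A$. Each of its terms $\sigma_S\sigma_{S'}$ lies in $V_{S\triangle S'}$ and equals 1 at $(n,\dots,n)$. So no cancellation occurs, and $|S\triangle S'|\in T$ whenever $|S|=k$ and $|S'|=l$.

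It follows that $\{S:|S|\in T\}$ is a permutation-invariant binary linear code. If it contains a set other than $\emptyset$ and $[N]$, adding a suitable transposed copy of that set gives a pair. The code then contains all even sets. So the code is one of
$$\{\emptyset\},\qquad\{\emptyset,[N]\},\qquad\text{the even sets},\qquad\text{all sets}.$$
These are distinct for $N\ge3$. In each case, $\mathcal A$ consists of the permutation-invariant functions fixed by the mirrorings in the dual code. These are items 2–5, in that order. ∎

### 5.3 Counting, summing and noisy ArgMax

**Corollary 9.** Let $N\ge2$.

1. Counting the entries in a non-empty proper subset $S\subset\mathcal X$ is stable exactly when $n\le3$ and $S$ is $\{0,n\}$ or its complement.
2. The sum and ArgMax are unstable.
3. Any stable post-processor whose output determines the sum, or the number of zeros, also determines the full histogram.

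*Proof.* A count has $N+1$ values, whereas there are $\binom{N+h}{h}$ folded histograms. By Theorem 7, stability forces $h=1$ and forces the count to be the folded histogram. That happens exactly in the stated cases.

The sum identifies $(0,2,0,\dots)$ with $(1,1,0,\dots)$. ArgMax identifies $(n,0,\dots)$ with $(1,0,\dots)$. Neither query ignores a respondent, and in both pairs the numbers of endpoints differ. So Theorem 7 gives instability.

For the last part, intersect $\mathcal A$ with the permutation-invariant functions. The result satisfies (c), so it is on the list of Theorem 8. Items 1, 2 and 4 identify $(0,\dots,0)$ with $(n,\dots,n)$, and item 3 identifies it with $(n,n,0,\dots,0)$. Only item 5 remains. ∎

The stable outlier count of [1] is thus the folded histogram for $n=2$. The COMPAS experiment there counts zeros with $n=5$. By Theorem 5, that pipeline's instability is not confined to a special range of ε: for any two distinct rational levels, some analyst strictly prefers the more private one.

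## 6 Stability without anonymity

Every stable anonymous query is a signed shuffle. For general post-processors, this depends on the size of the population relative to the range.

**Theorem 10 (Rigidity, and its threshold).**

1. If $N\le\lceil n/2\rceil$, the stable post-processors are exactly the signed shuffles.
2. If $N\ge4\lceil n/2\rceil$, some stable post-processor is not a signed shuffle.

*Proof of 1.* We may assume that nobody is ignored. Call $\phi:\mathcal X\to\mathcal X$ mirrored if $\phi(\bar a)=\overline{\phi(a)}$, and apply such maps to words letter by letter. They commute with signed permutations and, by (c), they preserve $\sim$.

Let $z=(0,1,\dots,N-1)$ and $Z=\{z_i,\bar z_i:i\le N\}$. Since $N\le m$, these $2N$ letters are distinct. So every word is the image of $z$ under a mirrored map.

Suppose $x\sim y$, and write $x=\phi z$. Let $W$ send each $a\in\phi(Z)$ to a uniform element of $Z\cap\phi^{-1}(a)$, and fix the other letters. This channel is mirrored, and its Kronecker power can take $x$ to $z$. By Transfer, it can take $y$ to some $z'\sim z$.

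By Theorem 7, all letters of $y$ lie in $\phi(Z)$, so $\phi z'=y$. By Theorem 7 again, $z'=gz$ for a signed permutation $g$. For an arbitrary word $w=\psi z$, with $\psi$ mirrored, we obtain
$$gw=\psi gz=\psi z'\sim\psi z=w .$$
Thus $g$ preserves every class. Moreover $y=\phi gz=gx$. The classes are therefore the orbits of the group of signed permutations that preserve every class. ∎

*Proof of 2.* Extra respondents can be ignored, so take $N=4m$. Split a word into four blocks $(v_1,v_2,w_1,w_2)$ of length $m$.

Write $\operatorname{fh}(v)$ for the folded histogram of a block. If $v=g(0,1,\dots,m-1)$ for a signed permutation $g$, put $\delta(v)=\det g$, regarding $g$ as a signed permutation matrix. Otherwise put $\delta(v)=0$. We use two facts.

- All blocks with $\delta\ne0$ have the same folded histogram.
- Any function satisfying $u(gv)=\det(g)\,u(v)$ is a multiple of $\delta$. Indeed, a block with $\delta=0$ has an entry $n/2$, or two entries equal up to mirroring, and so is fixed by some $g$ of determinant $-1$.

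Let $\Gamma$ be generated by the signed permutations within each block, and by the swap
$$\tau(v_1,v_2,w_1,w_2)=(v_2,v_1,w_2,w_1).$$
Define a character $\xi$ of $\Gamma$ to be the determinant on each $v$-block, 1 on the $w$-blocks, and $-1$ on $\tau$. Define $\eta$ with the roles of $v$ and $w$ exchanged. For a character $\chi$, let $\mathcal A_\chi$ be the space of functions with $u(\gamma x)=\chi(\gamma)u(x)$ for all $\gamma\in\Gamma$.

By the second fact, $\mathcal A_\xi$ consists of the functions
$$\delta(v_1)\,\delta(v_2)\,\kappa(\operatorname{fh}(w_1),\operatorname{fh}(w_2)),\qquad\kappa\text{ antisymmetric},$$
and $\mathcal A_\eta$ is described similarly. Both spaces are non-zero.

A member of $\mathcal A_\xi$ vanishes unless $\operatorname{fh}(w_1)\ne\operatorname{fh}(w_2)$. A member of $\mathcal A_\eta$ vanishes unless $\delta(w_1)\delta(w_2)\ne0$, which forces $\operatorname{fh}(w_1)=\operatorname{fh}(w_2)$. So $\mathcal A_\xi\mathcal A_\eta=0$, and
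$$\mathcal A=\mathcal A_1\oplus\mathcal A_\xi\oplus\mathcal A_\eta$$
is an algebra containing the constants. Kronecker powers of mirrored matrices commute with $\Gamma$, and so preserve each summand. Thus $\mathcal A$ defines a stable post-processor. It determines the folded histogram, so it ignores nobody.

Suppose $\mathcal A$ were the algebra of invariants of a group $H$ of signed permutations. Then $H$ would fix the functions
$$\operatorname{end}(v_1,v_2)\qquad\text{and}\qquad\operatorname{end}(v_1,w_1)\cdot\operatorname{end}(v_2,w_2).$$
The first forces $H$ to preserve the set of $v$-positions. The second forces it to preserve the unordered division into halves $(v_1,w_1)$ and $(v_2,w_2)$. Hence $H\subseteq\Gamma$.

Since $H$ fixes the members of $\mathcal A_\xi$ and $\mathcal A_\eta$, both characters are trivial on $H$. So $H$ fixes the non-zero function
$$\delta(v_1)\delta(v_2)\delta(w_1)\delta(w_2)\in\mathcal A_{\xi\eta}.$$
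This function is not in $\mathcal A$, because $\xi\eta$ differs from $1$, $\xi$ and $\eta$. That is a contradiction. ∎

## 7 Can another perturber restore stability?

### 7.1 Keeping the alphabet

Call a family $(C_\varepsilon)$ of channels on $\mathcal X$ *admissible* if each $C_\varepsilon$ is invertible and ε-differentially private, and $C_\varepsilon\to I$ as $\varepsilon\to\infty$. Geometric perturbation and random response are examples.

**Theorem 11 (Re-encoding).** Let $N\ge2$.

1. If the sum is stable for an admissible family, then each member has the form
$$a\mapsto\operatorname{Bin}(a,p)+\operatorname{Bin}(n-a,r),$$
with independent summands. There is such a family for which the sum is stable.
2. ArgMax, with ties resolved to the first position, is stable for no admissible family.

*Proof.* If $P$ is stable, then $C_\varepsilon^{-1}C_{\varepsilon'}$ respects $P$, by Lemma 3. Letting $\varepsilon\to\infty$ shows that every member $C$ of the family respects $P$.

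For the sum, let $c_a(t)$ be the probability generating polynomial of row $a$ of $C$. Comparing the inputs $(a-1,a+1,0,\dots)$ and $(a,a,0,\dots)$ gives $c_{a-1}c_{a+1}=c_a^2$. So $c_a=c_0(f/g)^a$ for coprime real polynomials $f,g$. They are not both constant, because $C$ is invertible.

Since $c_n$ is a polynomial, $g^n$ divides $c_0$, and $c_a=s f^ag^{n-a}$ for a polynomial $s$. The degrees of $c_0$ and $c_n$ are at most $n$, so $s$ is constant and $f,g$ have degree at most 1. Normalise $f(1)=g(1)=1$; then $s=1$. As $f^n$ and $g^n$ have non-negative coefficients, $f$ and $g$ generate Bernoulli distributions. This is the stated form.

For existence, write $a$ as $n$ bits containing $a$ ones. Flip each bit with probability $1/(1+e^\varepsilon)$, and report the number of ones. This channel is ε-differentially private and tends to $I$. It is invertible because the polynomials $f^ag^{n-a}$ are linearly independent. The resulting pipeline is random response on $nN$ bits followed by counting, which is stable [1].

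For ArgMax, note that $C$ has no zero column, so differential privacy makes all its entries positive. The inputs $(n,a,0,\dots,0)$ all have answer 1. Let $u(b)$ be the probability that the noisy answer is 1, given that the second noisy value is $b$. If $C$ respects ArgMax, then $(Cu)(a)$ does not depend on $a$, so $u$ is constant.

But $u(0)>u(n)$. Lowering the second value never stops position 1 from winning, and it changes the winner when all the other noisy values are zero. ∎

### 7.2 Removing the truncation: Laplace perturbation

Let $L_\varepsilon$ add noise of density $\frac\varepsilon2e^{-\varepsilon|v|}$ to a real number [9]. Inputs now range over $\mathbb R^N$, witnesses are Markov kernels, and $P$ is any Borel map into a standard Borel space.

The bounded Borel functions of $P$ form a weak\*-closed subalgebra $\mathcal A$ of $L^\infty(\mathbb R^N)$. Call two post-processors *equivalent* if they have the same $\mathcal A$. Each is then almost everywhere a function of the other, so their pipelines refine each other.

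The isometries of $(\mathbb R^N,\ell_1)$ are the maps $x\mapsto gx+c$, with $g$ a signed permutation matrix.

**Theorem 12 (Laplace classification).** The following are equivalent.

- (a) $P$ is stable for $(L_\varepsilon)$.
- (b) For some $\varepsilon'$, the refinement in Definition 2 holds for $N$ distinct values $\varepsilon>\varepsilon'$.
- (c) $P$ is equivalent to the orbit map of a closed group of ℓ₁-isometries.

*Proof.* Comparing Fourier transforms gives the witness of [10]:
$$L_{\varepsilon'}=L_\varepsilon W_r,\qquad W_r=rI+(1-r)L_{\varepsilon'},\qquad r=(\varepsilon'/\varepsilon)^2 .$$
The kernel $W_r^{\otimes N}$ is weakly continuous and commutes with all ℓ₁-isometries. It therefore descends to a kernel on each orbit space. This proves (c) ⇒ (a), and (a) ⇒ (b) is immediate. Assume (b).

*Step 1: symmetric polynomials.* The operator $L_\varepsilon^{\otimes N}$ is injective on $L^\infty$, since $\prod_i(1-\varepsilon^{-2}\partial_i^2)$ inverts it. As in Lemma 3, $W_r^{\otimes N}$ therefore preserves $\mathcal A$ for $N$ values $r<1$. It also does so for $r=1$.

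Let $R_i$ be $L_{\varepsilon'}$ acting in position $i$, and let $s_k$ be the elementary symmetric polynomials. Then
$$W_r^{\otimes N}=\sum_{k=0}^Nr^{N-k}(1-r)^k\,s_k(R_1,\dots,R_N).$$
Interpolation at the $N+1$ values shows that each $s_k(R_1,\dots,R_N)$ preserves $\mathcal A$. Hence so does every symmetric polynomial in the $R_i$.

*Step 2: symmetrised shifts.* Put $(S_vu)(x)=\sum_gu(x+gv)$, summing over the signed permutation matrices. Take $u\in\mathcal A$, and $\nu\in L^1$ annihilating $\mathcal A$. The function $\Phi(v)=\int\nu\,S_vu$ is bounded, continuous, and even in each coordinate.

By Step 1, $\Phi$ integrates to zero against $\prod_ip_{k_i}(v_i)$ for all $k_i\ge1$, where $p_k$ is the $k$-fold convolution of the Laplace density at level $\varepsilon'$. Now $p_k(v)$ is $e^{-\varepsilon'|v|}$ times a polynomial in $|v|$ of degree exactly $k-1$. So all moments of $\Phi(v)e^{-\varepsilon'\sum v_i}$ on the positive orthant vanish. This function decays exponentially, so it is determined by its moments. Thus $\Phi=0$.

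By weak\* closedness, $S_vu\in\mathcal A$ for all $v$. Averaging over Gaussian $v$ shows that the isotropic Gaussian smoothings of $u$ lie in $\mathcal A$. So the algebra $\mathcal B$ of real-analytic members of $\mathcal A$ is weak\*-dense in $\mathcal A$. It is also preserved by each $S_v$.

*Step 3: finding the group.* Write $x\approx y$ if all members of $\mathcal B$ agree at $x$ and $y$. Fix such a pair. We claim that for every $v$ there is a $g$ with $x+v\approx y+gv$.

Otherwise, choose $u_g\in\mathcal B$ separating these two points for each $g$, and put
$$u=\prod_g\big(u_g-u_g(y+gv)\big)^2\in\mathcal B .$$
Then $(S_vu)(y)=0<(S_vu)(x)$, contradicting $x\approx y$.

The finitely many closed sets $\{v:x+v\approx y+gv\}$ thus cover $\mathbb R^N$, so one has an interior point. By analyticity, that set is all of $\mathbb R^N$. The corresponding isometry $x+v\mapsto y+gv$ fixes every member of $\mathcal B$ and takes $x$ to $y$. So the classes of $\approx$ are the orbits of the closed group $\Gamma$ of ℓ₁-isometries that fix every member of $\mathcal B$.

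Let $\mathcal A_\Gamma$ be the algebra of the orbit map. Density of $\mathcal B$ gives $\mathcal A\subseteq\mathcal A_\Gamma$. By the Lindelöf property, countably many members of $\mathcal B$ separate the orbits. A countable separating family of Borel functions generates the σ-algebra of a standard Borel space, so $\mathcal A_\Gamma\subseteq\mathcal A$. ∎

Every linear query is therefore stable under Laplace perturbation: take the translations along its kernel.

On the other hand, an orbit of positive measure must be all of $\mathbb R^N$, because the translations in $\Gamma$ form a closed subgroup of finite index. So a post-processor that produces some output with probability strictly between 0 and 1 is unstable. This includes ArgMax, thresholding, rounding and clamping.

## 8 Discussion

Under geometric perturbation, the amount of aggregation compatible with stability is very small. A stable anonymous query that releases anything has at least $\binom{N+h}{h}$ possible outputs. A curator who needs a sum and also wants stability can publish the noisy histogram, which keeps the perturber's privacy guarantee. Alternatively, she can change the perturber as in Sec. 7.

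Theorem 5 also gives an exact test. Condition (c) says that $\mathcal A$ is preserved by $\sum_iX_i$ for each $X$ in a basis of $\mathfrak s$, where $X_i$ acts in position $i$. This can be checked in integer arithmetic, in time polynomial in the size of the table of $P$.

The results have four limitations.

- For non-anonymous post-processors with $N>\lceil n/2\rceil$, we have this test and Theorem 7, but no explicit list. The exact threshold in Theorem 10 is open.
- We do not know whether rationality can be dropped from Theorem 5(b). For an unstable $P$, Lemma 3 confines any exceptional pairs $(\alpha,\beta)$ to a proper algebraic subset.
- Post-processors are deterministic, and inputs range over the whole product space. Public constraints on the inputs could admit more stable pipelines.
- Stability concerns all analysts. An unstable pipeline may still behave monotonically for a particular prior and loss function, and we do not bound the size of a reversal.

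## 9 Related work

The pipeline model, the notion of stability, the use of Kronecker products and the witness criterion are due to Alvim et al. [1]. Refinement within the geometric family appears in Gupte and Sundararajan [5] and in Chatzikokolakis et al. [6]. Gonze et al. [11] establish refinement within further families of local mechanisms. Those results order the perturbers; ours determine which subsequent computations retain the order.

Gradual release was developed for Laplace noise by Koufogiannis et al. [10]. Andersson et al. [12] show that lossless multiple release survives invertible post-processing, and use a weaker notion for non-invertible maps. Theorem 12 identifies the non-invertible maps that retain refinement. Applying random response to a unary encoding, as in Theorem 11, is familiar from the shuffle model [13].

Lumpability [7] and Markov functions [14] are classical, as is the fact that symmetry quotients provide examples. Lie algebras of Markov generators have been used in phylogenetics [15], and arguments like Lemma 6 are standard in the control theory of spin chains.

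The question of whether an algebra closed under natural operators comes from a group is studied for the Laplacian by Mendes and Radeschi [16]. The closest discrete precedent we know is Buchwalder's study of generalised orbit algebras on the Boolean cube [17], which, as we recall it, includes examples that come from no group. Our use of parities in Theorem 10 is in the spirit of Cai, Fürer and Immerman [18].

## 10 Conclusions

A post-processor that preserves refinement between two rational levels of geometric perturbation preserves it for every mirrored witness. This leaves five stable anonymous queries, and forces all stable post-processors to be signed shuffles when the range is large relative to the population. For Laplace perturbation, stability is equivalent to being a symmetry quotient in every dimension. Outside the stable cases, monotonicity of utility in ε has to be established for the particular analyst concerned.

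## References

[1] M. S. Alvim, N. Fernandes, A. McIver, C. Morgan, G. H. Nunes. A novel analysis of utility in privacy pipelines, using Kronecker products and quantitative information flow. *CCS*, 2023. arXiv:2308.11110.

[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[3] A. McIver, C. Morgan, G. Smith, B. Espinoza, L. Meinicke. Abstract channels and their robust information-leakage ordering. *POST*, 2014.

[4] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.

[5] M. Gupte, M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. *PODS*, 2010.

[6] K. Chatzikokolakis, N. Fernandes, C. Palamidessi. Comparing systems: max-case refinement orders and application to differential privacy. *CSF*, 2019.

[7] J. G. Kemeny, J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

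[8] W. Fulton, J. Harris. *Representation Theory: A First Course*. Springer, 1991.

[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[10] F. Koufogiannis, S. Han, G. J. Pappas. Gradual release of sensitive data under differential privacy. *J. Privacy and Confidentiality* 7, 2016.

[11] R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, N. Bielova. Beyond epsilon: a principled QIF framework for local differential privacy. arXiv:2605.26465, 2026.

[12] J. D. Andersson, L. Retschmeier, B. Nelson, R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

[13] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

[14] L. C. G. Rogers, J. W. Pitman. Markov functions. *Ann. Probab.* 9, 1981.

[15] J. G. Sumner, J. Fernández-Sánchez, P. D. Jarvis. Lie Markov models. *J. Theoret. Biol.* 298, 2012.

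[16] R. A. E. Mendes, M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.* 30, 2020.

[17] X. Buchwalder. *Sur l'algèbre et la combinatoire des sous-graphes d'un graphe*. Doctoral thesis, Université Lyon 1, 2009.

[18] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
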